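\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem,fullpage,parskip}
\usepackage[hidelinks]{hyperref}
\algtext*{EndFor}
\algtext*{EndLoop}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Gs{\mathsf{G}}
\def\Hs{\mathsf{H}}
\def\Ds{\mathsf{D}}
\def\Is{\mathsf{I}}
\def\Tc{\mathcal{T}}
\def\Bc{\mathcal{B}}
\def\Dc{\mathcal{D}}
\def\eps{\varepsilon}
\def\Solve{\mathsf{Solve}}
\def\Slide{\mathsf{Slide}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{steps}{\begin{enumerate}[label=(\alph*),leftmargin=*]}{\end{enumerate}}

\title{Long-Step Online RED: Optimal Oracle Complexity\\with Nonexpansive and Expansive Denoising Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
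\maketitle

\begin{abstract}
Online regularization by denoising (RED) forms an image from minibatches of measurements and calls to a denoiser. The convergence theorem of Wu \emph{et al.} for SIMBA assumes a nonexpansive denoiser and uniformly bounded gradient variance. It gives residual $\eps$ after $O(\eps^{-2})$ denoiser calls and $O(\eps^{-4})$ component gradients. We weaken both assumptions and determine the optimal online cost up to universal constants. The denoiser may be $(1+a)$-Lipschitz, $0\le a\le1$, provided that the RED operator satisfies the Minty condition at a solution; this is automatic when $a=0$. Let $L$ be the smoothness constant, $\tau$ the regularization weight, $\nu$ the noise level, $R$ the initial distance, and $\chi=1+a\tau R/\eps$. Then $\Theta(\chi\tau R/\eps)$ denoiser calls and $\Theta(\chi LR/\eps+\chi^2\nu^2/\eps^2)$ component gradients are necessary and sufficient, and one algorithm attains both counts. The lower bounds hold for all randomized algorithms with dimension-free guarantees. They also show that variance reduction cannot improve the $\eps^{-4}$ complexity of stochastic Minty equations, even when the noise is additive.
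\end{abstract}

\section{Introduction}

Tomographic reconstruction combines many views of an object into one image. When the views are too numerous to be processed together, an \emph{online} algorithm works with a few of them at a time. Its guarantee should then be independent of both the number of views and the number of voxels.

Prior information is often supplied by an image denoiser, as in \emph{plug-and-play priors}~\cite{pnp} and \emph{regularization by denoising (RED)}~\cite{red}. Wu \emph{et al.}~\cite{simba} introduced SIMBA, an online RED algorithm for optical tomography, and proved that its mean squared residual can be made $O(1/\sqrt t)$ in $t$ iterations. Their theorem has three limitations. It excludes denoisers with Lipschitz constant even slightly above one. Its uniform variance bound typically fails for least squares. Finally, it merges the data term and the denoiser into a single constant, although the two can have very different costs.

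In this paper, we address all three points with \emph{long-step online RED}. The step-size of this method is limited only by the amount $a$ by which the Lipschitz constant of the denoiser exceeds one. It reaches residual $\eps$ with
\begin{equation}\label{eq:main}
O\Big(\frac{\tau R}{\eps}+\frac{a\tau^2R^2}{\eps^2}\Big)\ \text{denoiser calls},\qquad
O\Big(\frac{LR}{\eps}+\frac{\nu^2+a\tau LR^2}{\eps^2}+\frac{a^2\tau^2R^2\nu^2}{\eps^4}\Big)\ \text{gradients}.
\end{equation}
In the setting of~\cite{simba}, where $a=0$, this improves on SIMBA and on the later online methods reviewed below. For $a>0$, it replaces the Lipschitz constant of the whole problem by $a\tau$ in the known $\eps^{-4}$ bounds.

We also prove that every term of~\eqref{eq:main} is necessary. The cost of noise thus passes from $\eps^{-2}$ to $\eps^{-4}$ at the accuracy $\eps\asymp a\tau R$. To our knowledge, neither this transition nor an $\eps^{-4}$ lower bound for Minty equations with additive noise and reusable samples was known.

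Section~\ref{sec:back} states the problem and reviews earlier rates. Section~\ref{sec:method} describes the algorithm, Section~\ref{sec:conv} gives its guarantee, and Section~\ref{sec:opt} gives the lower bounds. Section~\ref{sec:concl} closes the paper, and the proofs follow in the appendices.

\section{Background}\label{sec:back}

We first fix the notation for RED and then collect the results with which ours should be compared. All norms are Euclidean, and $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ hide only universal constants in our statements.

\subsection{Regularization by Denoising}

Let $g=\frac1I\sum_{i=1}^Ig_i$ be a data-fidelity term on $\R^n$, for instance with $g_i(x)=\frac12\|y_i-A_ix\|^2$. Given a denoiser $\Ds:\R^n\to\R^n$ and a weight $\tau>0$, RED looks for a zero of
\[
\Gs=\nabla g+\Hs,\qquad \Hs=\tau(\Is-\Ds).
\]
In general $\Hs$ is not a gradient~\cite{rs}, so accuracy is measured by the residual. A random point $\hat x$ is an \emph{$\eps$-solution} if $\E\|\Gs(\hat x)\|^2\le\eps^2$. We count evaluations of $\Ds$ and of single gradients $\nabla g_i$ separately, and write
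\[
V(x)=\frac1I\sum_{i=1}^I\|\nabla g_i(x)-\nabla g(x)\|^2 .
\]
Suppose that the $g_i$ are convex and $L$-smooth, $\Ds$ is nonexpansive, $V\le\nu^2$, and $\Gs(x^*)=0$. Theorem~1 of~\cite{simba} states that SIMBA with minibatch size $B$ and step-size $\gamma\le1/(L+2\tau)$ satisfies
\begin{equation}\label{eq:simba}
\E\Big[\frac1t\sum_{k=1}^t\|\Gs(x^{k-1})\|^2\Big]\le(L+2\tau)\Big[\frac{\|x^0-x^*\|^2}{\gamma t}+\frac{\gamma\nu^2}{B}\Big].
\end{equation}

\subsection{Known Rates}

A nonexpansive denoiser makes $\Gs$ cocoercive, so general stochastic methods apply. Cai \emph{et al.}~\cite{cai} obtained complexity $O(\eps^{-3})$. Recursive regularization~\cite{az,foster} gives $\eps^{-2}$ up to logarithms~\cite{rain,jlz}. Yoon and Loizou~\cite{yl} reduced the logarithmic factor to a square. Lee and Kim~\cite{lk} removed it at the price of a slower deterministic term. They also showed that some loss is unavoidable for monotone operators with Lipschitz noise, a class that does not require convex components. Cortild \emph{et al.}~\cite{ccp} analyzed the Krasnosel'skii--Mann iteration without a uniform variance bound. For monotone finite sums, Zhou~\cite{zhou} proved the complexity $O(I+\sqrt I/\eps)$. Gradient structure inside a monotone problem has been used to accelerate gap functions~\cite{lo,hwz}.

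With an expansive denoiser $\Gs$ need not be monotone, and without further assumptions its zeros are intractable~\cite{hpv}. The usual assumption is the Minty condition. Under it, stochastic extragradient methods need about $\eps^{-4}$ samples, with or without variance reduction~\cite{ddj,pethick,ak}. Closest to our outer loop is the proximal scheme of Liu \emph{et al.}~\cite{liu} for weakly monotone Minty problems, whose stochastic version needs $O(\eps^{-6})$ samples. Table~\ref{tab} summarizes the comparison.

\begin{table}[t]
\centering\small
\caption{Orders of the cost of an $\eps$-solution for small $\eps$. Here $\Lambda=L+\tau$ and $\chi=1+a\tau R/\eps$. The earlier bounds shown assume $V\le\nu^2$ everywhere.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Setting & Method & Denoiser calls & Component gradients\\
\midrule
$a=0$ & SIMBA~\cite{simba} & $\Lambda^2R^2/\eps^2$ & $\Lambda^2R^2\nu^2/\eps^4$\\
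& Lee and Kim~\cite{lk} & $(\Lambda^2R^2+\nu^2)/\eps^2$ & $(\Lambda^2R^2+\nu^2)/\eps^2$\\
& Yoon and Loizou~\cite{yl} & $\Lambda R/\eps$ & $\Lambda R/\eps+(\nu^2/\eps^2)\log^2(\Lambda R/\eps)$\\
& This paper & $\tau R/\eps$ & $LR/\eps+\nu^2/\eps^2$\\
\midrule
$0<a\le1$, Minty & Extragradient~\cite{ddj} & $\Lambda^2R^2/\eps^2$ & $\Lambda^2R^2\nu^2/\eps^4$\\
& This paper & $\chi\tau R/\eps$ & $\chi LR/\eps+\chi^2\nu^2/\eps^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proposed Method}\label{sec:method}

The method has an outer iteration, a solver for nonexpansive subproblems, and an inner routine that interleaves the two oracles. An average with \emph{batch size} $b>0$ uses $\lceil b\rceil$ fresh independent uniform indices if $b<I$, and is the exact mean otherwise. We write $\widehat\nabla_bg(x)$ for such an average of the $\nabla g_i(x)$. Throughout, $c=10^{-3}$ and $I_+=I\log\log(16I)$.

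\subsection{Outer Iteration}

Algorithm~\ref{alg:outer} takes a SIMBA step, but evaluates the direction at an approximate zero of
\begin{equation}\label{eq:sub}
\Gs(z)+\gamma^{-1}(z-x^{k-1})=\nabla g(z)+\tau'(z-\Ds'(z)),\qquad
\tau'=\tau+\gamma^{-1},\quad \Ds'(z)=\frac{\tau\Ds(z)+\gamma^{-1}x^{k-1}}{\tau'}.
\end{equation}
This is a stochastic form of the hybrid proximal extragradient step of Solodov and Svaiter~\cite{ss}. If $\Ds$ is $(1+a)$-Lipschitz and $2a\tau\gamma\le1$, then~\eqref{eq:sub} is a RED problem with a nonexpansive denoiser.

\begin{algorithm}[h]
\caption{Long-step online RED}\label{alg:outer}
\begin{algorithmic}[1]
\State \textbf{input:} $x^0\in\R^n$, $\gamma>0$, $B\ge1$; set $b=B+2\gamma L$
\For{$k=1,2,\dots$}
\State $\hat x^k\gets\Solve(10^{-4}/\gamma,\,10^8b)$, applied to~\eqref{eq:sub} and started at $x^{k-1}$
\State $x^k\gets x^{k-1}-\gamma\big(\widehat\nabla_bg(\hat x^k)+\Hs(\hat x^k)\big)$
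\EndFor
\end{algorithmic}
\end{algorithm}

In the rest of this section, $\tau,\Ds,\Hs,\Gs$ refer to the subproblem, and its starting point is taken as the origin.

\subsection{Interleaving Gradients and Denoising}

The routine $\Slide(x,s,w,\lambda,\delta)$ approximates the zero of $z\mapsto s+\nabla g(z)-\nabla g(x)+\Hs(z)+\lambda(z-x)$. It combines the idea of gradient sliding~\cite{lan,lo} with the snapshot momentum of~\cite{katyusha,mig}. Let $Q=\lceil\tau/(c\lambda)\rceil$. For $0<\delta<1$, put
\[
M=\frac{3L}{c\delta\lambda},\quad m=\min\{I,\lceil M\rceil\},\quad P=\big\lceil\sqrt{M/I}\,\big\rceil,\quad
\omega=\frac{1-\delta}{\delta P},\quad\theta=\frac{\omega}{1+\omega},\quad\beta=3L\omega .
\]
Note that $mP^2\ge M$. For $\delta=0$, put $M=m=P=\theta=1$ and $\beta=L$.

Partition $[0,1)$ in two ways: into $mP$ equal \emph{gradient intervals}, grouped into $P$ consecutive epochs of $m$ each, and into $Q$ equal \emph{denoiser intervals}. A piecewise constant path $z$ is built from left to right, with $u_0=\tilde x_0=x$ and $w_0=w$. At the start of the $k$th gradient interval, lying in epoch $r$, draw a uniform index $i$ and form
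\[
y_k=\theta u_{k-1}+(1-\theta)\tilde x_{r-1},\qquad
v_k=s+[\nabla g_i(y_k)-\nabla g_i(\tilde x_{r-1})]+[\nabla g(\tilde x_{r-1})-\nabla g(x)].
\]
Where the $k$th gradient interval meets the $l$th denoiser interval, $z$ solves the linear equation
\begin{equation}\label{eq:path}
v_k+\beta(z-u_{k-1})+\tau(z-\Ds(w_{l-1}))+\lambda(z-x)=0 .
\end{equation}
The vectors $u_k$ and $w_l$ are the means of $z$ over the $k$th gradient interval and the $l$th denoiser interval. After epoch $r$, set $\tilde x_r=\theta\bar u+(1-\theta)\tilde x_{r-1}$, where $\bar u$ is the mean of $z$ over that epoch. The output is $x^+=\delta x+(1-\delta)\int_0^1z$. When $P=1$, no full gradient is needed.

\subsection{Subproblem Solver}

Algorithm~\ref{alg:solve} first lowers the regularization to $\mu$ and then raises it again. The first phase uses $\lambda_1=\max\{\mu,L/c\}$ and
\[
\lambda_{j+1}=\begin{cases}\max\{\mu,\lambda_j/2\},&S\le I_+,\\ \max\big\{\mu,\min\{\lambda_j/2,\sqrt{\lambda_jL/I}\}\big\},&S>I_+,\end{cases}
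\]
up to the first index $J$ with $\lambda_J=\mu$. The square-root schedule follows the idea of~\cite{vrada}. Put $\delta_1=0$ and $\delta_j=c\lambda_j/\lambda_{j-1}$ for $j\ge2$. Let $B_j=S\mu^2/\lambda_j^2+M_j$, where $M_j$ is the value of $M$ for $(\lambda_j,\delta_j)$.

The second phase is recursive regularization~\cite{az}, with a gradient estimate carried between stages as in~\cite{zhou}. To \emph{freeze the data} at $x$ means to replace every $g_i$ by its linearization at $x$. All later gradient differences are then zero. To \emph{freeze the denoiser} at $x$ means to replace $\Ds$ by the nonexpansive map $z\mapsto z-x+\Ds(x)$, which makes $\Hs$ constant. A frozen term needs no further oracle calls.

\begin{algorithm}[h]
\caption{$\Solve(\mu,S)$}\label{alg:solve}
\begin{algorithmic}[1]
\State $x_0\gets0$
\For{$j=1,\dots,J$}
\State $x_j\gets\Slide\big(x_{j-1},\ \widehat\nabla_{B_j}g(x_{j-1})+\lambda_jx_{j-1},\ 0,\ \lambda_j,\ \delta_j\big)$
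\EndFor
\State $x\gets x_J$,\quad $s\gets\widehat\nabla_{S+L/\mu}\,g(x)$,\quad $\lambda\gets12\mu$
\Loop
\State the first time $\lambda\ge4L$, freeze the data at $x$; the first time $\lambda\ge16\tau$, freeze the denoiser at $x$
\State if both are frozen, \textbf{return} $x$
\State $x^+\gets\Slide(x,s,x,\lambda,c)$
\State $s\gets s+\lambda(x^+-x)+{}$average of $\nabla g_i(x^+)-\nabla g_i(x)$ with batch size $L/(c\lambda)$
\State $x\gets x^+$,\quad $\lambda\gets4\lambda$
\EndLoop
\end{algorithmic}
\end{algorithm}

All means can be accumulated as running sums, so the whole method stores $O(1)$ vectors.

\section{Convergence Analysis}\label{sec:conv}

We return to the original problem and state three assumptions, followed by the guarantee.

\begin{assumption}\label{as:1}
Each $g_i$ is convex and has an $L$-Lipschitz gradient, where $L>0$.
\end{assumption}

This is the condition placed on the components in~\cite{simba}.

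\begin{assumption}\label{as:2}
There are a zero $x^*$ of $\Gs$ and a constant $\nu\ge0$ such that, for all $x\in\R^n$,
\[
\text{(a)}\ \ \ip{\Gs(x)}{x-x^*}\ge0,\qquad\qquad\text{(b)}\ \ V(x)\le\nu^2+2L\ip{\Gs(x)}{x-x^*}.
\]
\end{assumption}

Part (a) is the Minty condition. It lets the data term compensate for expansion in the denoiser. Given (a), part (b) is weaker than $V\le\nu^2$. Both parts hold with $\nu^2=2V(x^*)$ as soon as
\begin{equation}\label{eq:star}
\|\Ds(x)-\Ds(x^*)\|\le\|x-x^*\|\quad\text{for all }x .
\end{equation}
Indeed, \eqref{eq:star} gives $\ip{\Gs(x)}{x-x^*}\ge\ip{\nabla g(x)-\nabla g(x^*)}{x-x^*}$, and Proposition~\ref{pr:basic} in Appendix~\ref{ap:back} applies. This covers least squares, for which $V$ is unbounded unless all the Hessians coincide.

\begin{assumption}\label{as:3}
The denoiser $\Ds$ is $(1+a)$-Lipschitz for some $a\ge0$.
\end{assumption}

The hypotheses of~\eqref{eq:simba} imply Assumptions~\ref{as:1}--\ref{as:3} with $a=0$ and the same $L$ and $\nu$.

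\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $B\ge1$, and let $\gamma>0$ satisfy $2a\tau\gamma\le1$. For every $t\ge1$, Algorithm~\ref{alg:outer} satisfies
\[
\E\Big[\frac1t\sum_{k=1}^t\|\Gs(\hat x^k)\|^2\Big]\le\frac32\Big[\frac{\|x^0-x^*\|^2}{\gamma^2t}+\frac{\nu^2}{B}\Big].
\]
Each iteration uses $O(1+\gamma\tau)$ denoiser calls and $O\big(\min\{B+\gamma L,\ I_++\sqrt{I\gamma L}\}\big)$ component gradients.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:upper}.\end{proof}

For $a=0$ the step-size is unrestricted. To compare with $t_0$ iterations of SIMBA with minibatch size $B_0$, take one iteration with $B=B_0t_0$ and $1/\gamma=\tau/t_0+L/(B_0t_0)$. Both oracle counts are then within a constant factor of those of SIMBA, and
\[
\E\|\Gs(\hat x^1)\|^2\le\frac32\Big[\frac{(\tau+L/B_0)^2\|x^0-x^*\|^2}{t_0^2}+\frac{\nu^2}{B_0t_0}\Big].
\]
The corresponding terms of~\eqref{eq:simba}, after its step-size is optimized, have order $1/t_0$ and $1/\sqrt{B_0t_0}$. The choice above requires neither $\nu$ nor $\|x^0-x^*\|$.

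\begin{corollary}\label{co}
Let Assumptions~\ref{as:1}--\ref{as:3} hold with $a\le1$ and $\|x^0-x^*\|\le R$. Let $0<\eps\le\min\{\tau R,\nu\}$ and $\chi=1+a\tau R/\eps$. An $\eps$-solution can be computed with $O(K_*)$ denoiser calls and $O(N_*)$ component gradients, where
\[
K_*=\chi\,\frac{\tau R}{\eps},\qquad N_*=\chi\,\frac{LR}{\eps}+\chi^2\,\frac{\nu^2}{\eps^2}.
\]
If $a=0$, the same run uses at most $O(I_++\sqrt{ILR/\eps})$ component gradients.
\end{corollary}
\begin{proof}
Take $\gamma=R/(2\chi\eps)$, $t=\lceil12\chi^2\rceil$ and $B=3\nu^2/\eps^2$, and return a uniformly chosen $\hat x^k$. For the denoiser count, use $\chi\le2\tau R/\eps$.
\end{proof}

The last bound has the form proved in~\cite{vrada} for the objective gap in convex minimization. Here it holds for the residual, with an arbitrary nonexpansive denoiser.

\section{Optimality}\label{sec:opt}

Fix $L,\tau,R,\nu>0$ and $a\in[0,1]$. Let $\mathcal P$ be the class of problems, with any $n$ and $I$, that satisfy Assumptions~\ref{as:1}--\ref{as:3} with $x^0=0$ and $\|x^*\|\le R$. An algorithm may be randomized, may know all parameters including $n$ and $I$, and may choose points and indices adaptively without restriction.

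\begin{theorem}\label{th:lower}
There is a universal $c_0>0$ with the following property. Let $0<\eps\le c_0R\min\{L,\tau\}$, and let $K$ and $N$ be finite. If an algorithm returns an $\eps$-solution of every problem in $\mathcal P$ using at most $K$ denoiser calls and $N$ component gradients, then
\[
K\ge c_0K_*\qquad\text{and}\qquad N\ge c_0N_* .
\]
This remains true if a gradient call reveals the entire function $g_i$. The bounds $K\ge c_0K_*$ and $N\ge c_0\chi^2\nu^2/\eps^2$ hold already for the subclass in which every $\nabla g_i-\nabla g$ is constant and $V\le\nu^2$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:lower}.\end{proof}

Each bound holds however large the other budget is, so the two resources cannot be traded. For $a=0$, the bound on $K$ is the familiar one for nonexpansive maps~\cite{pr}.

In the hard problem for the $\eps^{-4}$ term, the denoiser holds the algorithm in a small trap that has no reachable approximate zero. The way out is marked only by a linear data term of slope $O(\eps/\chi)$, and detecting this slope takes $\Omega(\chi^2\nu^2/\eps^2)$ samples. With $a=1$, this shows that the extragradient bound of order $\eps^{-4}$ is optimal for Lipschitz Minty equations, even with additive noise and repeated access to each sample. In particular, a stored minibatch mean cannot help as a control variate, since its error acts as a fixed bias. By contrast, repeated access lowers the exponent from four to three in smooth nonconvex minimization~\cite{arj}.

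The lower bound $\chi LR/\eps$ uses the growth allowed in Assumption~\ref{as:2}(b). If $V\le\nu^2$ everywhere and $\Ds=\Is$, a better dependence on $L$ is possible~\cite{foster}. This term is dominated once $\eps\le\nu^2/(LR)$, so in that range Corollary~\ref{co} is optimal under the hypotheses of~\cite{simba} as well.

\section{Conclusion}\label{sec:concl}

We determined how many denoiser calls and component gradients online RED needs, as a function of the expansion of the denoiser. Expansion changes only constants for accuracies above $a\tau R$. Below that level, it multiplies the deterministic costs by $a\tau R/\eps$ and the cost of noise by the square of this ratio. The results are theoretical: our constants are large, and we report no experiments. A single-loop method with practical constants, and the optimal dependence on $I$ when $a>0$, remain to be found.

\appendix

\section{Background Material}\label{ap:back}

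We record two standard tools in the form needed later. Write
\[
\Bc(x,y)=g(x)-g(y)-\ip{\nabla g(y)}{x-y},\qquad \Dc(x,y)=\frac1I\sum_i\|\nabla g_i(x)-\nabla g_i(y)\|^2 .
\]

\begin{proposition}\label{pr:basic}
Under Assumption~\ref{as:1}, we have $V(x)\le2V(y)+2\Dc(x,y)$, and $\Dc(x,y)$ is at most each of
\[
2L\,\Bc(x,y),\qquad L\ip{\nabla g(x)-\nabla g(y)}{x-y},\qquad 4L\big[g(x)+g(y)-2g(\tfrac{x+y}2)\big].
\]
\end{proposition}
\begin{proof}
The bound on $V$ follows from $V(x)\le\frac1I\sum_i\|\nabla g_i(x)-\nabla g(y)\|^2$. The first two bounds on $\Dc$ hold for each $g_i$ by~\cite[Theorem~2.1.5]{nest}, and we average them. For the third, apply the first to $\Dc(x,y)\le2\Dc(x,p)+2\Dc(y,p)$ with $p=(x+y)/2$.
\end{proof}

The second tool is the random rotation argument of~\cite{ws,cdhs}. Let $\Pi_k$ set all coordinates after the $k$th to zero. Call $\Phi:\R^d\to\R^d$ an \emph{$(\eta,K)$-chain} if, for $0\le k\le2K-2$,
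\[
|y_j|\le\eta\ \text{ for all }j>k\quad\Longrightarrow\quad\Phi(y)=\Phi(\Pi_ky)=\Pi_{k+2}\Phi(y).
\]
Let $U\in\R^{n\times d}$ be uniformly distributed among matrices with orthonormal columns. Let $\bar x$ be the projection of $x$ onto the centered ball of radius $\varrho$, and define
\begin{equation}\label{eq:psi}
\Psi(x)=U\Phi(y),\qquad y=U^\top\bar x .
\end{equation}
Since the projection and $U^\top$ are nonexpansive,
\begin{equation}\label{eq:proj}
\|x-Uv\|\ge\|y-v\|\quad\text{whenever }\|v\|\le\varrho .
\end{equation}

\begin{proposition}\label{pr:rot}
Let $\Phi$ be an $(\eta,K)$-chain with $\eta>0$ and $d>2K$, and let $n\ge d+4(K+1)d\varrho^2/\eta^2$. Suppose that an algorithm learns about $U$ only through $K$ calls to $\Psi$. With probability at least $3/4$, its output $x$ satisfies $|(U^\top\bar x)_j|\le\eta$ for all $j>2K$.
\end{proposition}
\begin{proof}
Consider an auxiliary run in which the $k$th query $x_k$ is answered by $U\Phi(\Pi_{2k-2}U^\top\bar x_k)$, and let $x_{K+1}$ be its output. By induction, $x_k$ depends only on the random seed and the first $2k-2$ columns of $U$. Given these, each later column $U_j$ is uniform on the unit sphere of a subspace of dimension at least $n-d$. Hence $|\ip{U_j}{\bar x_k}|>\eta$ has probability at most $\varrho^2/(\eta^2(n-d))$. With probability at least $3/4$, none of these at most $(K+1)d$ events occurs. The auxiliary answers are then the true ones, and the two runs coincide.
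\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{ap:upper}

In Sections~\ref{ap:slide} and~\ref{ap:solve}, Assumption~\ref{as:1} holds and $\Ds$ is nonexpansive. All random variables take finitely many values. Define $\phi(M)=\min\{M,\sqrt{IM}\}$ and
\[
\Tc(x,q;p)=g(x)-g(p)+\ip{\Hs(p)-q}{x-p},\qquad
\Gamma_\lambda(x,q)=\sup_p\Big\{\Tc(x,q;p)-\frac\lambda2\|x-p\|^2\Big\}\ge0 .
\]
The quantity $\Gamma_\lambda(x,q)$ measures how well $q$ approximates $\Gs(x)$ at scale $\lambda$. It takes the place of an objective gap.

\subsection{The Inner Routine}\label{ap:slide}

\begin{proposition}\label{pr:slide}
Let $0<\delta<1$, or let $\delta=0$ and $c\lambda\ge L$. Put $x^+=\Slide(x,s,w,\lambda,\delta)$ and $q=\nabla g(x)-s$. There is a random variable $Z$ with $\E Z\le0$ such that, simultaneously for all $p$,
\[
\Tc\big(x^+,q-\lambda(x^+-x);p\big)\le\delta\,\Tc(x,q;p)+c\lambda\big(\|x-p\|^2+\|w-p\|^2\big)+Z .
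\]
The call uses $\Ds(w)$, at most $\tau/(c\lambda)$ further denoiser calls, and $O(1+\phi(M))$ gradients.
\end{proposition}

\begin{proof}
The routine uses $2m$ gradients if $M\le I$, and at most $3IP\le6\sqrt{IM}$ otherwise. The denoiser count is clear. Fix $p$ and define the convex functions
\[
h(z)=\ip{\Hs(p)-q+\lambda(z-x)}{z-p},\qquad W(z)=g(z)-g(p)+h(z).
\]
The two values of $\Tc$ in the statement are $W(x^+)$ and $W(x)$.
\begin{steps}
\item Nonexpansiveness gives, for all $z$ and $w'$,
\[
\tau\ip{z-\Ds(w')}{z-p}\ge\ip{\Hs(p)}{z-p}+\frac\tau2\big(\|z-p\|^2-\|w'-p\|^2\big).
\]
Taking the inner product of~\eqref{eq:path} with $z-p$ therefore yields
\begin{align*}
&\ip{v_k+q}{z-p}+h(z)+\frac\beta2\|z-u_{k-1}\|^2\\
&\qquad\le\frac\beta2\big(\|u_{k-1}-p\|^2-\|z-p\|^2\big)+\frac\tau2\big(\|w_{l-1}-p\|^2-\|z-p\|^2\big).
\end{align*}
Integrate over $[0,1)$. Apply Jensen's inequality on the denoiser intervals to the last term, and on the gradient intervals to the others. Both differences telescope. With $d_k=u_k-u_{k-1}$ and $A_k=\ip{v_k+q}{u_k-p}+h(u_k)+\frac\beta2\|d_k\|^2$, we obtain
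\begin{equation}\label{eq:A}
\frac1{mP}\sum_kA_k\le\frac{\beta}{2mP}\|x-p\|^2+\frac{\tau}{2Q}\|w-p\|^2 .
\end{equation}
If $\delta=0$, then $v_1+q=\nabla g(x)$ and $x^+=u_1$. Smoothness and convexity give $W(x^+)\le A_1$, and the claim holds with $Z=0$. From now on, $\delta>0$.

\item For $k$ in epoch $r$, let $\zeta_k=v_k+q-\nabla g(y_k)$ and $b_k=\Bc(\tilde x_{r-1},y_k)$. The vectors $u_{k-1}$, $\tilde x_{r-1}$ and $y_k$ are determined before the $k$th draw. Given the past, $\zeta_k$ has mean zero and second moment at most $2Lb_k$, by Proposition~\ref{pr:basic}.

Let $y_k^+=\theta u_k+(1-\theta)\tilde x_{r-1}=y_k+\theta d_k$, and let $\ell$ be the linearization of $g$ at $y_k$. Then
\[
g(y_k^+)\le(1-\theta)\ell(\tilde x_{r-1})+\theta\ell(u_k)+\tfrac12L\theta^2\|d_k\|^2 .
\]
Here $\ell(\tilde x_{r-1})=g(\tilde x_{r-1})-b_k$ and $\ell(u_k)\le g(p)+\ip{\nabla g(y_k)}{u_k-p}$. Since $h$ is convex, $1-\theta=\theta/\omega$ and $\beta-L\theta\ge2L\omega$, it follows that
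\begin{equation}\label{eq:W}
W(y_k^+)\le(1-\theta)W(\tilde x_{r-1})+\theta(A_k+E_k),\qquad
E_k=-\ip{\zeta_k}{u_k-p}-L\omega\|d_k\|^2-\frac{b_k}\omega .
\end{equation}

\item Split $u_k-p=d_k+(u_{k-1}-x)+(x-p)$. Young's inequality gives $\sum_kE_k\le L\omega\|x-p\|^2+Z_0$, where
\[
Z_0=\frac{\|\sum_k\zeta_k\|^2+\sum_k\|\zeta_k\|^2}{4L\omega}-\sum_k\ip{\zeta_k}{u_{k-1}-x}-\sum_k\frac{b_k}\omega .
\]
This variable does not involve $p$. The $\zeta_k$ are martingale differences with $\E\|\zeta_k\|^2\le2L\,\E b_k$, so $\E Z_0\le0$.

\item The point $\tilde x_r$ is the mean of the $y_k^+$ over epoch $r$. Average~\eqref{eq:W} over each epoch and sum over the epochs:
\[
\theta\sum_{r=1}^{P-1}W(\tilde x_r)+W(\tilde x_P)\le(1-\theta)W(x)+\theta P\cdot\frac1{mP}\sum_k(A_k+E_k).
\]
The weights on the left add up to $\theta P+1-\theta=(1-\theta)/\delta$. The recursion for $\tilde x_r$ gives $\theta\sum_{r=1}^{P-1}\tilde x_r+\tilde x_P=(1-\theta)x+\theta P\int_0^1z$, so the corresponding weighted mean is $x^+$. By convexity, \eqref{eq:A} and step (c),
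\[
W(x^+)\le\delta W(x)+\frac{5L\omega}{2mP}\|x-p\|^2+\frac\tau{2Q}\|w-p\|^2+\frac{1-\delta}{mP}Z_0 .
\]
Finally, $5L\omega/(2mP)\le5L/(2\delta M)\le c\lambda$ and $\tau/(2Q)\le c\lambda$.\qedhere
\end{steps}
\end{proof}

\subsection{The Subproblem Solver}\label{ap:solve}

\begin{proposition}\label{pr:solve}
Let $\Gs(p^*)=0$, $\mu>0$ and $S\ge1$. The output $\hat x$ of Algorithm~\ref{alg:solve} satisfies
\[
\E\|\Gs(\hat x)\|^2\le200^2\big(\mu^2\|p^*\|^2+V(p^*)/S\big).
\]
It uses $O(1+\tau/\mu)$ denoiser calls and $O(\min\{S,I_+\}+\phi(L/\mu))$ gradients.
\end{proposition}

\begin{proof}
Write $\bar R^2=\|p^*\|^2+V(p^*)/(S\mu^2)$.
\begin{steps}
\item \emph{First phase.} For $1\le j\le J$, let
\[
Y_j=\sup_p\Big\{\Tc(x_j,0;p)+\frac{\lambda_j}2\|x_j\|^2-\lambda_j\|p\|^2\Big\},\qquad\eta_j=\frac{\E Y_j}{\lambda_j}+\|p^*\|^2,
\]
and put $Y_0=0$, $\eta_0=\|p^*\|^2$. Since $\Tc(x,0;p^*)=\Bc(x,p^*)\ge0$, the choice $p=p^*$ gives
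\begin{equation}\label{eq:eta}
\E\Bc(x_j,p^*)\le\lambda_j\eta_j,\qquad\E\|x_j\|^2\le2\eta_j\qquad(j\ge1).
\end{equation}
At stage $j$, abbreviate $x=x_{j-1}$, $\lambda=\lambda_j$ and $e=\widehat\nabla_{B_j}g(x)-\nabla g(x)$. Proposition~\ref{pr:slide}, with $q=-e-\lambda x$ and $w=0$, reads
\begin{align*}
&\Tc(x_j,0;p)+\ip{e+\lambda x_j}{x_j-p}\\
&\qquad\le\delta_j\Tc(x,0;p)+\delta_j\ip{e+\lambda x}{x-p}+c\lambda(\|x-p\|^2+\|p\|^2)+Z .
\end{align*}
We have $\delta_j\Tc(x,0;p)\le\delta_jY_{j-1}+c\lambda\|p\|^2$. Since $\delta_j\le c$, Young's inequality gives
\begin{align*}
\ip{e+\lambda x_j}{x_j-p}&\ge\frac\lambda2(\|x_j\|^2-\|p\|^2)-\frac{\|e\|^2}{2\lambda},\\
\delta_j\ip{e+\lambda x}{x-p}&\le\frac{\|e\|^2}{2\lambda}+c\lambda\Big(\frac52\|x\|^2+2\|p\|^2\Big).
\end{align*}
After using $\|x-p\|^2\le2\|x\|^2+2\|p\|^2$, the total coefficient of $\|p\|^2$ is $(\frac12+6c)\lambda\le\lambda$. Thus $Y_j$ is finite, and
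\[
Y_j\le\delta_jY_{j-1}+5c\lambda\|x\|^2+\|e\|^2/\lambda+Z .
\]
By Proposition~\ref{pr:basic},
\[
\frac{\E\|e\|^2}{\lambda^2}\le\frac{2V(p^*)+4L\,\E\Bc(x,p^*)}{B_j\lambda^2}\le\frac{2V(p^*)}{S\mu^2}+c\,\eta_{j-1}.
\]
For $j\ge2$, the last step uses~\eqref{eq:eta} and $M_j=3L\lambda_{j-1}/(c\lambda)^2$. For $j=1$, it uses $\Bc(0,p^*)\le\frac L2\|p^*\|^2$ and $\lambda\ge L/c$. Hence $\eta_j\le2\bar R^2+12c\,\eta_{j-1}$, and by induction $\eta_j\le3\bar R^2$.

\item \emph{Start of the second phase.} Let $x=x_J$ and $q_0=\nabla g(x)-s$. Proposition~\ref{pr:basic} and~\eqref{eq:eta} give $\E\|q_0\|^2\le14\mu^2\bar R^2$. By the definition of $Y_J$ and Young's inequality,
\[
\Tc(x,q_0;p)\le Y_J+\frac{3\mu}2\|x\|^2+\frac{\|q_0\|^2}{4\mu}+3\mu\|x-p\|^2 .
\]
Therefore $\E\Gamma_{6\mu}(x,q_0)\le16\mu\bar R^2$.

\item \emph{Freezing.} In the loop, put $q=\nabla g(x)-s$, using the current functions $g_i$. Freezing leaves $q$ unchanged and preserves the hypotheses of Proposition~\ref{pr:slide}. Freezing the data adds $\Bc(p,x)\le\frac\lambda8\|x-p\|^2$ to $\Tc(x,q;p)$. Freezing the denoiser adds $\ip{\Hs(x)-\Hs(p)}{x-p}\le\frac\lambda8\|x-p\|^2$. So $\Gamma_\lambda(x,q)$ after freezing is at most $\Gamma_{\lambda/2}(x,q)$ before it.

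Number the passes through the loop by $j=0,\dots,J'$. Let $\sigma_j^2=\lambda\,\E\Gamma_\lambda(x,q)$, evaluated in pass $j$ after any freezing. By step (b), $\sigma_0\le14\mu\bar R$.

\item \emph{Contraction.} In pass $j<J'$, write $\Gamma=\Gamma_\lambda(x,q)$ and $d=x^+-x$. Proposition~\ref{pr:slide} gives, for all $p$,
\begin{equation}\label{eq:contr}
\Tc(x^+,q-\lambda d;p)\le c\Gamma+\tfrac52c\lambda\|x-p\|^2+Z .
\end{equation}
Take the midpoint $p=x+d/2$ and set $\Delta=g(x)+g(x^+)-2g(p)\ge0$. The terms with $\Hs(p)$ cancel in the sum
\[
\Tc(x,q;p)+\Tc(x^+,q-\lambda d;p)=\Delta+\tfrac\lambda2\|d\|^2 .
\]
By~\eqref{eq:contr} and the definition of $\Gamma$, the left side is at most $2\Gamma+\frac\lambda4\|d\|^2+Z$. Thus $\E\Delta\le2\E\Gamma$ and $\lambda\E\|d\|^2\le8\E\Gamma$.

Let $\xi$ be the sampling error in the update of $s$, so that the next value of $q$ is $q^+=q-\lambda d-\xi$. The last bound of Proposition~\ref{pr:basic} gives $\E\|\xi\|^2\le4c\lambda\E\Delta\le8c\lambda\E\Gamma$. Using~\eqref{eq:contr} for general $p$, with $\|x-p\|^2\le2\|d\|^2+2\|x^+-p\|^2$, we get
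\[
\Gamma_{2\lambda}(x^+,q^+)\le c\Gamma+5c\lambda\|d\|^2+\frac{\|\xi\|^2}{2\lambda}+Z .
\]
The right side has mean at most $45c\,\E\Gamma$. By step (c), $\sigma_{j+1}^2\le180c\,\sigma_j^2\le\sigma_j^2/4$. Also, $\lambda d$ and $\xi$ have root-mean-square norms at most $3\sigma_j$ and $\sigma_j$.

\item \emph{The residual.} In the last pass, the frozen operator is a constant vector $v$, so $2\lambda\Gamma_\lambda(x,q)=\|v-q\|^2$. The data are frozen only when $L\le\lambda/4$, and the denoiser only when $2\tau\le\lambda/8$. Hence the unfrozen operator satisfies $\|\Gs(\hat x)-v\|\le\sum\lambda\|d\|$, with the sum taken over the passes. Moreover, $\|q\|\le\|q_0\|+\sum(\lambda\|d\|+\|\xi\|)$. Minkowski's inequality gives
\[
\big(\E\|\Gs(\hat x)\|^2\big)^{1/2}\le4\mu\bar R+7\sum_{j=0}^{J'}\sigma_j\le200\,\mu\bar R .
\]

\item \emph{Cost.} The first phase computes $\Ds(0)$ once and makes at most $\sum_j\tau/(c\lambda_j)=O(\tau/\mu)$ other denoiser calls.

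If $S\le I_+$, stage $1$ uses $O(S)$ gradients. Stage $j\ge2$ has $1\le M_j=O(L/\lambda_j)$ and uses $O(S\mu^2/\lambda_j^2+\phi(L/\lambda_j))$ gradients. These costs sum geometrically to $O(S+\phi(L/\mu))$.

If $S>I_+$, stage $1$ costs $O(I)$. So does every stage with $\lambda_{j-1}>4L/I$, because there $M_j\le3I/c^2$. Each such stage ends the phase or replaces $\lambda I/L$, initially $I/c$, by its square root. Together they cost $O(I_+)$. Every other stage has $\lambda_j\ge\lambda_{j-1}/2$ and $L/\lambda_j\ge I/4$, and costs $O(\phi(L/\lambda_j))$.

A pass of the second phase uses $O(\phi(L/\lambda))$ gradients while $\lambda<4L$, and $O(\tau/\lambda)$ denoiser calls while $\lambda<16\tau$. Freezing the denoiser takes one call. The remaining sums are again geometric.\qedhere
\end{steps}
\end{proof}

\subsection{The Outer Iteration}

We now prove Theorem~\ref{th:upper}, with $\Gs$ again denoting the original operator. The oracle counts follow from Proposition~\ref{pr:solve}, since $\tau'/\mu=O(1+\gamma\tau)$, $L/\mu=O(\gamma L)$ and $S=O(B+\gamma L)$. For the error bound, condition on the past and write $x=x^{k-1}$, $z=\hat x^k$ and $r=\Gs(z)+(z-x)/\gamma$.
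\begin{steps}
\item Since $2a\tau\gamma\le1$, the map $\Hs+\Is/\gamma$ is $1/(2\gamma)$-strongly monotone. So~\eqref{eq:sub} has a unique zero $p^*$, and
\[
\ip{\nabla g(z)-\nabla g(p^*)}{z-p^*}+\frac1{2\gamma}\|z-p^*\|^2\le\ip{r}{z-p^*}.
\]
It follows that $\|z-p^*\|\le2\gamma\|r\|$ and that the first term is at most $\gamma\|r\|^2/2$. With Proposition~\ref{pr:basic}, this gives
\[
\|x-p^*\|/\gamma\le\|\Gs(z)\|+3\|r\|,\qquad V(p^*)\le2V(z)+\gamma L\|r\|^2 .
\]

\item Inserting these bounds into Proposition~\ref{pr:solve} yields
\[
\E\|r\|^2\le4\cdot10^{-4}\,\E\big[2\|\Gs(z)\|^2+2V(z)/b+19\|r\|^2\big].
\]
Hence $\E\|r\|^2\le\frac1{100}\E[\|\Gs(z)\|^2+V(z)/b]$.

\item Let $\kappa=\ip{\Gs(z)}{z-x^*}/\gamma$. Assumption~\ref{as:2} gives $\kappa\ge0$ and $V(z)/b\le\nu^2/B+\kappa$. The last minibatch is fresh, and $(x-z)/\gamma=\Gs(z)-r$. Using $2\ip{\Gs(z)}{r}\le\frac1{10}\|\Gs(z)\|^2+10\|r\|^2$ and step (b),
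\begin{align*}
\frac{\E\|x^k-x^*\|^2-\|x-x^*\|^2}{\gamma^2}
&\le\E\Big[-2\kappa-\|\Gs(z)\|^2+2\ip{\Gs(z)}{r}+\frac{V(z)}b\Big]\\
&\le\E\Big[-2\kappa-\frac45\|\Gs(z)\|^2+\frac{11}{10}\frac{V(z)}b\Big]
\le-\frac45\E\|\Gs(z)\|^2+\frac{11}{10}\frac{\nu^2}B .
\end{align*}

\item Take total expectations, sum over $k=1,\dots,t$, and divide by $4t/5$. The resulting constants $5/4$ and $11/8$ are both below $3/2$.\qed
\end{steps}

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

Replacing $g_i(x)$ by $\alpha^2g_i(x/\alpha)$ and $\Ds(x)$ by $\alpha\Ds(x/\alpha)$ multiplies $R$, $\nu$ and all residuals by $\alpha$, and preserves $L,\tau,a$. We may therefore fix $R$ freely in each construction. It suffices to bound the mean squared residual on a random member of $\mathcal P$. We write $[s]_l^u$ for $s$ clipped to $[l,u]$.

\subsection{Denoiser Calls}

Let $g_i=0$, $d=2K+1$ and $R=\varrho=\sqrt d$. For $0<\eta\le1/(16d)$, define
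\[
\Phi(y)_1=1,\qquad\Phi(y)_{j+1}=\psi(y_j),\qquad\psi(s)=[(1+a)(s-\eta)]_0^1 .
\]
This is a $(1+a)$-Lipschitz $(\eta,K)$-chain with $\|\Phi\|\le\varrho$. Take $\Ds=\Psi$ from~\eqref{eq:psi}.
\begin{steps}
\item We claim that if some $y_j\le1/4$, then
\begin{equation}\label{eq:front}
\|x-\Ds(x)\|^2\ge\|y-\Phi(y)\|^2\ge(a+1/d)/256 .
\end{equation}
The first inequality is~\eqref{eq:proj}. Let $j_1$ be the first index with $y_{j_1}\le1/4$. Let $j_0<j_1$ be the last index with $y_{j_0}\ge1/2$, or $0$ if there is none, and put $k=j_1-j_0$. Then $\Phi(y)_{j_0+1}\ge\frac12-2\eta$, and $\Phi(y)_{j+1}-y_j\ge\frac a4-2\eta$ for $j_0<j<j_1$. Therefore
\[
\sum_{j=j_0+1}^{j_1}(\Phi(y)_j-y_j)\ge\frac14+\frac{(k-1)a}4-2k\eta\ge\frac{1+ka}{16}.
\]
By the Cauchy--Schwarz inequality, $\|y-\Phi(y)\|^2\ge(1+ka)^2/(256k)$, which proves~\eqref{eq:front}.

\item We check Assumption~\ref{as:2}; as $V=0$, only part (a) matters. If $a=0$, then $\Ds$ is nonexpansive and maps the ball of radius $R$ into itself, so any of its fixed points will do.

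If $a>0$, take $\eta$ so small that $s_0=(1+a)\eta/a\le1/(512d^2)$. Then $x^*=U(1,\dots,1)^\top$ is a fixed point. We have $|1-\psi(s)|\le|1-s|$ for $s\notin(0,s_0)$, and $(1-\psi(s))^2\le(1-s)^2+2s_0$ for $s\in(0,s_0)$. Consider
\[
2\ip{x-\Ds(x)}{x-x^*}=\|x-\Ds(x)\|^2+\big(\|x-x^*\|^2-\|\Ds(x)-x^*\|^2\big).
\]
If no $y_j$ lies in $(0,s_0)$, the bracket is nonnegative by~\eqref{eq:proj}. Otherwise it is at least $-2ds_0\ge-1/(256d)$, and~\eqref{eq:front} makes the sum nonnegative.

\item By Proposition~\ref{pr:rot}, the output has $|y_d|\le\eta$ with probability at least $3/4$. Since $R^2=d$, \eqref{eq:front} gives
\[
\eps^2\ge\frac{3\tau^2R^2}{1024}\Big(\frac ad+\frac1{d^2}\Big).
\]
Thus $2K+1=\Omega(K_*)$. For $\eps\le c_0\tau R$ with $c_0$ small, this gives $K=\Omega(K_*)$.
\end{steps}

\subsection{A Bounded Trap}

The next map pushes points forward along a long path and backward in a surrounding shell. This device comes from~\cite{bs,hpv}; we give an explicit version that reveals its coordinates gradually.

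\begin{proposition}\label{pr:trap}
For every $m\ge2$ there is a map $f:\R^m\to\R^m$ with $\|f\|\le1$ and a universal Lipschitz constant, such that whenever $y=\Pi_ky$ and $k\le m-2$,
\[
f(y)=\Pi_{k+2}f(y)\qquad\text{and}\qquad\|y-f(y)\|\ge1/24 .
\]
\end{proposition}
\begin{proof}
Let $\pi(s)_j=(1-|[s]_1^m-j|)_+$. The image $\mathcal C$ of $\pi$ is the polygonal path through the basis vectors $e_1,\dots,e_m$. Write $\Delta=\operatorname{dist}(y,\mathcal C)$. Set $f(y)=e_1$ if $\Delta\ge1/8$. For $\Delta<1/6$, set
\[
\vartheta(y)=\frac{\sum_jj\,(y_j-\frac14)_+}{\sum_j(y_j-\frac14)_+},\qquad
f(y)=e_1+[3-24\Delta]_0^1\,\Big(\pi\big(\vartheta(y)+[6-96\Delta]_{-2}^2\big)-e_1\Big).
\]
The two definitions agree where both apply, and $\|f\|\le1$.

On a ball $\|y-\pi(s)\|<1/6$ with $s\in[j,j+1]\subset[1,m]$, only the coordinates $j$ and $j+1$ can exceed $1/4$. One of them, say $j^*$, exceeds $1/3$. On this ball the denominator of $\vartheta$ is above $1/12$, the function $\vartheta$ is $O(1)$-Lipschitz, and $|\vartheta(y)-j^*|\le1$. Hence $f$ is locally, and so globally, $O(1)$-Lipschitz.

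Now let $y=\Pi_ky$. Then $\vartheta(y)\le k$ wherever it is defined, which gives the support claim. If $\Delta\le1/24$, then $f(y)=\pi(\vartheta+2)$ with $\vartheta+2\le m$. So $f(y)_{j^*}=0$ and $\|y-f(y)\|>1/3$. If $\Delta>1/24$ and $f(y)\in\mathcal C$, then $\|y-f(y)\|\ge\Delta$. The only remaining case has $1/12<\Delta<1/8$ and $\vartheta>4$. There $j^*>3$, and $f(y)$ lies on the segment from $e_1$ to $\pi(\vartheta-2)$, so again $f(y)_{j^*}=0$.
\end{proof}

\subsection{Component Gradients}

In each problem below, all components equal a known function, except one whose index $i^*$ is uniform and independent of everything else. Call a run \emph{blind} if every gradient call is answered with the known function. The blind run is independent of $i^*$. If $N\le I/4$, then, given all other randomness, it avoids $i^*$ with probability at least $3/4$, and in that case it equals the true run.
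\begin{steps}
\item \emph{Bounded $\chi$.} Let $n=1$, $\Ds=\Is$ and $\mu=2\eps/R\le L$, and let $x^*=\pm R$ have a random sign. Consider the two problems
\begin{align*}
&I=\lceil\nu^2/(4\eps^2)\rceil,&&g_{i^*}(x)=\tfrac\mu2x^2-I\mu x^*x,&&g_i(x)=\tfrac\mu2x^2\ \ (i\ne i^*);\\
&I=\lfloor L/\mu\rfloor,&&g_{i^*}(x)=\tfrac{I\mu}2(x-x^*)^2,&&g_i(x)=0\ \ (i\ne i^*).
\end{align*}
Both have $\Gs(x)=\mu(x-x^*)$. The first has $V=4(I-1)\eps^2\le\nu^2$, and the second has $V(x)\le L\,\Gs(x)(x-x^*)$. The blind output is independent of the sign, so $N\le I/4$ would give $\E|\Gs(\hat x)|^2\ge\frac34\mu^2R^2>\eps^2$. Hence $N=\Omega(\nu^2/\eps^2)$ and $N=\Omega(LR/\eps)$. It remains to treat $\chi$ above a large universal constant.

\item \emph{The denoiser.} Let $R=\varrho=2$, $m=2K+2$, $d=m+1$ and $0<r\le10^{-3}$. Put $\eta=\min\{r^2/2,\,r/(48\sqrt m)\}$. For $y\in\R^d$, let $y'\in\R^m$ consist of its first $m$ coordinates, soft-thresholded at level $\eta$. Viewing $\R^m$ as $e_d^\perp$, define
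\[
\Phi(y)=\varphi(y_d)\,e_d+(1-\varphi(y_d))\,rf(y'/r),\qquad\varphi(s)=\Big[\frac{s-r^2/2}{1-r^2/2}\Big]_0^1 .
\]
By Proposition~\ref{pr:trap}, $\Phi$ is an $(\eta,K)$-chain with $\|\Phi\|\le1$ and a universal Lipschitz constant $C_0\ge1$. With $\Psi$ from~\eqref{eq:psi}, let
\[
\Ds=\Big(1-\frac a{C_0}\Big)\Is+\frac a{C_0}\Psi,\qquad\text{so that}\qquad\Hs=\rho(\Is-\Psi),\quad\rho=\frac{a\tau}{C_0}.
\]
This denoiser is $(1+a)$-Lipschitz. We choose $r=200\eps/\rho$, which is at most $10^{-3}$ for large $\chi$. Then $\rho r^2=\Theta(\eps/\chi)$.

Let $u=Ue_d$ and $s=y_d$. By orthogonality, $\|\Psi(x)-u\|\le(1-\varphi(s))(1+r^2/2)$. Checking the ranges $s\le r^2/2$, $r^2/2\le s\le1$ and $s\ge1$ shows that this is at most $|1+r^2-s|$, and also at most $(1+2r^2)|1-s|$. By~\eqref{eq:proj},
\begin{equation}\label{eq:two}
\|\Psi(x)-u\|\le\|x-(1+r^2)u\|,\qquad\|\Psi(x)-u\|\le(1+2r^2)\|x-u\| .
\end{equation}

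\item \emph{Two data terms.} In both, $g_{i^*}=Ig$ and all other components vanish.

The first is $g(x)=-\rho r^2\ip ux$, with $I=\lceil\nu^2/(\rho r^2)^2\rceil$ and $x^*=(1+r^2)u$. Here $\Gs(x)=\rho[(x-x^*)-(\Psi(x)-u)]$. The first part of~\eqref{eq:two} shows that $x^*$ is a zero and that Assumption~\ref{as:2}(a) holds; it even gives~\eqref{eq:star}. The noise is constant in $x$, and $V=(I-1)(\rho r^2)^2\le\nu^2$.

The second is $g(x)=2\rho r^2\|x-u\|^2$, with $I=\lfloor L/(4\rho r^2)\rfloor$ and $x^*=u$. We have $I\ge1$ because $4\rho r^2\le\eps\le L$, and $g_{i^*}$ is $L$-smooth. The second part of~\eqref{eq:two} gives $\Gs(u)=0$ and
\[
\ip{\Gs(x)}{x-u}\ge2\rho r^2\|x-u\|^2=\tfrac12\ip{\nabla g(x)}{x-u}.
\]
All component gradients vanish at $u$, so $V(x)\le\Dc(x,u)\le2L\ip{\Gs(x)}{x-u}$. Both problems thus belong to $\mathcal P$.

\item \emph{The residual.} Suppose that $N\le I/4$, and apply Proposition~\ref{pr:rot} to the blind run. With probability at least $1/2$, it equals the true run and its output $x$ has $|y_j|\le\eta$ for all $j>2K$. Then $\varphi(y_d)=0$ and $y'=\Pi_{m-2}y'$. Thresholding moves a vector by at most $\eta\sqrt m\le r/48$, so Proposition~\ref{pr:trap} and~\eqref{eq:proj} give $\|x-\Psi(x)\|\ge r/48$. For both data terms, $\|\nabla g(x)\|\le4\rho r^2(\|x-\Psi(x)\|+2)$. Hence
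\[
\|\Gs(x)\|\ge\rho\Big[(1-4r^2)\frac r{48}-8r^2\Big]\ge\frac{\rho r}{100}=2\eps .
\]
The mean squared residual is then at least $2\eps^2$, a contradiction. So $N>I/4$ for both problems, which gives $N=\Omega(\chi^2\nu^2/\eps^2)$ and $N=\Omega(\chi LR/\eps)$.
\end{steps}
None of these arguments changes if a gradient call reveals all of $g_i$. The problems used for $K_*$ and for $\chi^2\nu^2/\eps^2$ have constant noise and $V\le\nu^2$, which proves the last assertion of the theorem.\qed

\end{document}
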